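# Closed convex exp-log cones in dimension three are projected sections of finitely many second-order cones in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration bounds of primal-dual algorithms for second-order cone programming depend on the number of cones and not on their dimensions. We study which nonsymmetric cones these algorithms reach when the dimensions are left free. We prove that every closed convex cone in $\mathbb R^3$ definable from the exponential, the logarithm and restricted analytic functions is exactly a projected section of finitely many second-order cones in Hilbert space. It also has inner $\varepsilon$-approximations by ordinary second-order cones whose number is independent of $\varepsilon$ and whose total dimension is $O(\log^2\varepsilon^{-1})$, with constants depending on the cone. For the exponential and power cones, an exact representation needs only two cones. The theorem fails in $\mathbb R^5$. It also fails for the operator relative entropy cone of $2\times2$ matrices, which cannot be approximated to arbitrary accuracy using symmetric cones of bounded rank.

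**Key words.** second-order cone programming – nonsymmetric cones – exponential cone – primal-dual methods – cone factorization – operator relative entropy

## 1. Introduction

The iteration bounds of interior-point algorithms for second-order cone programming (SOCP) do not grow with the dimensions of the cones. For a problem with $n$ cones, Nesterov and Todd [19] obtained a primal-dual algorithm that reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt n\log\varepsilon^{-1})$ iterations. Tsuchiya [24] analyzed short-step and long-step algorithms, and Monteiro and Tsuchiya [18] proved the $O(\sqrt n\log\varepsilon^{-1})$ bound for the entire Monteiro–Zhang (MZ) family of directions. Faybusovich and Tsuchiya [13] later showed that primal-dual algorithms extend to infinite-dimensional second-order cones. In this paper we ask which convex programs these results cover once the dimensions are left free.

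Many models involve nonsymmetric cones, most often of dimension three. The exponential and power cones are the standard examples, and every convex function of one variable gives another. Separate algorithms have been developed for nonsymmetric cones, because they lack the scaling group on which the symmetric theory rests (see [5, 6, 23]).

The alternative is to express such a cone through symmetric ones. Many classical constructions appear in Ben-Tal and Nemirovski [2]. Scheiderer proved that second-order cones represent every closed convex semialgebraic set in the plane [21], and every semialgebraic convex body with Nash-smooth, positively curved boundary [22]. A finite-dimensional representation always defines a semialgebraic set, so transcendental cones have been treated by approximation. Fawzi, Saunderson and Parrilo [12] approximate the scalar and matrix logarithm on a fixed range using $O(\sqrt{\log\varepsilon^{-1}})$ blocks. The number of blocks then enters the iteration bound.

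We show that in dimension three this growth can be avoided for every cone given by an elementary formula. Call a set *exp-log* if it is definable from the exponential, the logarithm and restricted analytic functions. Our results are the following.

- Every closed convex exp-log cone $K\subset\mathbb R^3$ has an exact representation by finitely many second-order cones in Hilbert space. It also has inner $\varepsilon$-approximations with a number of cones independent of $\varepsilon$ and total dimension $O(\log^2\varepsilon^{-1})$ (Theorem 2). The constants depend on $K$.
- The exponential and power cones have explicit exact representations with two cones (Proposition 1).
- A solvable, strictly feasible program with $N$ proper cones of this kind, drawn from a fixed list, is approximated to any accuracy by an SOCP with $O(N)$ cones. The bounds of [18] apply to that SOCP (Corollary 1).
- The theorem fails for an exp-log cone in $\mathbb R^5$ and for the operator relative entropy cone of order two, even if semidefinite blocks are admitted (Theorem 3 and Corollary 2). Thus the growth of the rank in [12] is avoidable for scalars and unavoidable for operator relative entropy.

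The main difficulty lies at boundary points where the cone is not analytic. Such points occur already for the exponential cone. Near one of them the boundary consists of infinitely many analytic pieces of shrinking size, and a fixed number of cones must serve all the pieces at once. We place the pieces in orthogonal subspaces and cancel their interactions exactly with finitely many further cones. A second difficulty is that a function such as $x^2-\exp(-e^{1/x})$ has several incomparable scales near $0$, with contributions of either sign. Cone representations can be added but not subtracted. We handle this by turning a negative correction to the slope into a positive correction to the abscissa.

Several ingredients come from earlier work. The passage between representations and factorizations is due to Yannakakis [25] and Gouveia, Parrilo and Thomas [14, 15]. Proposition 1 is a conic reading of Carlson's inequality [4] and of variational formulas of the type used by Kosaki [17]. Our expansions of exp-log functions are a convergent version of the transbases of van der Hoeven [16]. The negative result adapts the neighborliness obstruction of Fawzi [10] (see also [1, 20]) and a rescaling idea of Briët, Dadush and Pokutta [3].

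Section 2 gives the definitions, the two explicit examples and the tools. Section 3 treats a singular point with one scale. Section 4 proves the representation theorem and its algorithmic consequence. Section 5 contains the negative results.

### 1.1. Notation and terminology

All Hilbert spaces are real. A *convex body* is a compact convex set with nonempty interior. A cone is *proper* if it is closed, convex and pointed and has nonempty interior. We write $f\asymp g$ when $f/g$ lies between two positive constants. A *kernel* is a real function on a product $X\times Y$. A symmetric kernel is *positive semidefinite* if all its finite principal submatrices are; it is then the Gram kernel of a family of vectors in a Hilbert space. A *germ* is a germ of a real function at $+\infty$.

## 2. Cone representations and preliminary discussion

This section defines the representations, treats the exponential and power cones, and reduces the general problem to one about kernels.

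### 2.1. The second-order cone program and representable cones

The second-order cone over a Hilbert space $E$ is
$$\mathcal L(E)=\{z=(z_0,z_1)\in\mathbb R\times E:\ z_0\ge\|z_1\|\}.$$
For $E=\{0\}$ it is a half-line. The rotated cone $\{(\alpha,\beta,z):\alpha,\beta\ge0,\ \|z\|^2\le\alpha\beta\}$ is linearly isomorphic to a second-order cone. Put $\mathcal K=\mathcal L(E_1)\times\dots\times\mathcal L(E_n)$. When the $E_i$ are finite-dimensional, the SOCP problem is
$$\min\{c^Tz:\ Az=b,\ z\in\mathcal K\}.\tag{1}$$

We use the following result of [18, Corollary 1, Theorem 3 and Sect. 5]. Suppose that (1) and its dual have interior feasible points and that $A$ has independent rows. Start the short-step or predictor-corrector algorithm in the neighborhood $\mathcal N_2(1/50)$ of the central path. Then, for any choice of MZ directions, it reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt n\log\varepsilon^{-1})$ iterations.

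An *$n$-cone representation* of a set $C\subset\mathbb R^d$ is an identity
$$C=\{\xi:\ (\xi,z)\in W\text{ for some }z\in\mathcal K\},\tag{2}$$
where $W$ is a closed affine subspace. Its *size* is $\sum_i(1+\dim E_i)$, which may be infinite. Finitely many auxiliary real variables are allowed, since eliminating them leaves $W$ closed.

An *$\varepsilon$-approximation* of a cone $K$ is a convex cone $K'\subset K$ such that $\operatorname{dist}(\xi,K')\le\varepsilon\|\xi\|$ for all $\xi\in K$. We call $K$ *strongly representable* if there is an $n$ such that:

a) $K$ has an $n$-cone representation;

b) for every $\varepsilon\in(0,1/2)$, some $\varepsilon$-approximation of $K$ has an $n$-cone representation of size $O(\log^2\varepsilon^{-1})$.

### 2.2. The exponential and power cones

For $0<\theta<1$ let
$$P_\theta=\{\xi:\ \xi_1,\xi_2\ge0,\ |\xi_3|\le\xi_1^\theta\xi_2^{1-\theta}\},\qquad
K_{\exp}=\operatorname{cl}\{\xi:\ \xi_1,\xi_2>0,\ \xi_3\le\xi_2\log(\xi_1/\xi_2)\}.$$
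In this subsection integrals are over $t\in(0,\infty)$, and $dm=\pi^{-1}\sin(\pi\theta)\,t^{-\theta}dt$.

**Proposition 1.** *Both cones have 2-cone representations:*

*a) $\xi\in P_\theta$ if and only if some $z\in L^2((1+t)dm)$ satisfies*
$$\Big(\int z^2dm\Big)^{1/2}\le\sqrt\theta\,\xi_1,\qquad \Big(\int tz^2dm\Big)^{1/2}\le\sqrt{1-\theta}\,\xi_2,\qquad \int z\,dm=\xi_3;$$

*b) $\xi\in K_{\exp}$ if and only if some $z\in L^2((1+t)dt)$ satisfies, with $\sigma=2\int\frac{z}{1+t}dt-\xi_3$,*
$$\xi_1,\xi_2,\sigma\ge0,\qquad \int\Big(z+\frac{\xi_2}{1+t}\Big)^2dt\le\xi_1\xi_2,\qquad \int tz^2dt\le\sigma\xi_2 .$$

*Proof.* a) The case $\xi_1\xi_2=0$ is immediate. Let $\xi_1,\xi_2>0$ and $\lambda=(\xi_2/\xi_1)^2$. We have
$$\int\frac{dm}{\lambda+t}=\lambda^{-\theta},\qquad \int\frac{dm}{(\lambda+t)^2}=\theta\lambda^{-\theta-1},\qquad \int\frac{t\,dm}{(\lambda+t)^2}=(1-\theta)\lambda^{-\theta}.$$
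If $z$ exists, the Cauchy–Schwarz inequality gives
$$\xi_3^2\le\lambda^{-\theta}\int(\lambda+t)z^2dm\le\lambda^{-\theta}\xi_2^2=(\xi_1^\theta\xi_2^{1-\theta})^2.$$
Conversely, if $\xi\in P_\theta$, then $z=\xi_3\lambda^\theta/(\lambda+t)$ satisfies the three conditions.

b) If $\xi_2=0$, the conditions say $z=0$, $\xi_1\ge0$ and $\xi_3\le0$, which describes the corresponding face of $K_{\exp}$. By homogeneity it remains to treat $\xi_2=1$. Put
$$A(z)=\int\Big(z+\frac1{1+t}\Big)^2dt,\qquad B(z)=\int\Big(tz^2-\frac{2z}{1+t}\Big)dt,\qquad z_\lambda=\frac1{\lambda+t}-\frac1{1+t}.$$
The conditions read $A(z)\le\xi_1$ and $B(z)\le-\xi_3$. Completing the square gives
$$\lambda A(z)+B(z)=1+\log\lambda+\int(\lambda+t)(z-z_\lambda)^2dt.$$
Hence they imply $\lambda\xi_1-\xi_3\ge1+\log\lambda$ for all $\lambda>0$, that is, $\xi_1>0$ and $\xi_3\le\log\xi_1$. Conversely, $\lambda=1/\xi_1$ gives $A(z_\lambda)=\xi_1$ and $B(z_\lambda)=-\log\xi_1$. □

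### 2.3. Lorentz kernels

A *Lorentz kernel* has the form $\langle a(x),b(y)\rangle$ with $a(x),b(y)\in\mathcal L(E)$. We call $a(x)$ the row vectors, $b(y)$ the column vectors, and $1+\dim E$ the dimension. A *product* is a kernel $\alpha(x)\beta(y)$ with $\alpha,\beta\ge0$. A product is a Lorentz kernel, and so is a product times a Lorentz kernel.

**Lemma 1.** *If $P$ is positive semidefinite, then*
$$\sqrt{P(x,x)P(y,y)}-P(x,y)\qquad\text{and}\qquad P(x,x)+P(y,y)-2P(x,y)$$
*are Lorentz kernels.*

*Proof.* Write $P(x,y)=\langle\zeta(x),\zeta(y)\rangle$. Take $a=(\|\zeta\|,\zeta)$ in the first case and $a=2^{-1/2}(1+\|\zeta\|^2,\,1-\|\zeta\|^2,\,2\zeta)$ in the second. In both cases take $b=(a_0,-a_1)$. □

A kernel is *admissible* if, for some $n$, it is a sum of $n$ Lorentz kernels and, for every $\varepsilon\in(0,1/2)$, it is uniformly within $\varepsilon$ of a sum of $n$ Lorentz kernels of dimension $O(\log^2\varepsilon^{-1})$. Admissibility is preserved by finite sums, transposition, restriction, change of parameters and extension by zero.

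**Proposition 2.** *Let $K\subset\mathbb R^3$ be a proper cone generated by a set $X$ on which a linear form $\tau$ equals $1$. Suppose that $K=\{\xi:\langle\xi,\eta\rangle\ge0\ \forall\eta\in Y\}$ and $\inf_Y\|\eta\|>0$. If the kernel $\langle\xi,\eta\rangle$ on $X\times Y$ is admissible, then $K$ is strongly representable.*

*Proof.* Write $\langle\xi,\eta\rangle=\langle a(\xi),b(\eta)\rangle$ with $a(\xi),b(\eta)\in\mathcal K$. Let $W$ be defined by $\langle\xi,\eta\rangle=\langle z,b(\eta)\rangle$ for all $\eta\in Y$. The set (2) is a convex cone that contains $X$ and satisfies the inequalities of $K$. So it equals $K$.

Now let $a,b$ be a finite-dimensional factorization with error at most $\delta$. Put
$$N(\xi,z)=\sup_{\eta\in Y}|\langle\xi,\eta\rangle-\langle z,b(\eta)\rangle|.$$
This is a seminorm on the subspace $V$ where it is finite, and $m=\dim V=O(\log^2\delta^{-1})$. John's theorem gives a Euclidean seminorm $N_2$ on $V$ with $N\le N_2\le\sqrt m\,N$. The cone
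$$K''=\{\xi:\ \exists z\in\mathcal K,\ (\xi,z)\in V,\ N_2(\xi,z)\le\sqrt m\,\delta\,\tau(\xi)\}$$
uses one additional second-order cone and contains $K$. Its points satisfy $\tau(\xi)\ge0$ and $\langle\xi,\eta\rangle\ge-\sqrt m\,\delta\,\tau(\xi)$ for all $\eta\in Y$.

Fix $\bar\xi\in\operatorname{int}K$ with $\langle\bar\xi,\eta\rangle\ge1$ on $Y$. The image of $K''$ under $\xi\mapsto\xi+\sqrt m\,\delta\,\tau(\xi)\bar\xi$ is an $O(\delta\log\delta^{-1})$-approximation of $K$. Take $\delta$ to be a small multiple of $\varepsilon^2$. □

We apply this to the following kernels. For $C^1$ functions $u,w$ on an interval, choose $v$ with $dv=w\,du$, put $v^*=uw-v$, and define
$$D_{u,w}(s,t)=\int_t^s(w(\tau)-w(t))\,du(\tau)=v(s)+v^*(t)-u(s)w(t).\tag{3}$$
This is the height of the point $(u(s),v(s))$ above the tangent to the curve $(u,v)$ at parameter $t$. It is bilinear in $(u,w)$ and invariant under change of parameter. Formula (3) also gives
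$$D_{w,u}(s,t)=D_{u,w}(t,s),\tag{4}$$
$$D_{u,w}(s,t)=D_{u,w}(s,\tau)+D_{u,w}(\tau,t)+(u(s)-u(\tau))(w(\tau)-w(t)).\tag{5}$$

### 2.4. Exp-log germs

A *restricted analytic function* is a function analytic near a cube $[-1,1]^k$ and redefined as zero outside the cube. A set or function is *exp-log* if it is first-order definable, with real parameters, in the real field expanded by $\exp$ and all restricted analytic functions. This is the structure $\mathbb R_{\mathrm{an},\exp}$. By [7], it is o-minimal, and every exp-log germ is obtained from $x$ and real constants by finitely many field operations and applications of $\exp$, $\log$ and restricted analytic functions.

Let $\mathfrak b_1,\dots,\mathfrak b_m$ be germs tending to $+\infty$ with $\log\mathfrak b_j=o(\log\mathfrak b_{j+1})$. Let $\mathfrak M_j$ be the group of *monomials* $\mathfrak b_1^{r_1}\cdots\mathfrak b_j^{r_j}$ with real exponents. Let $\mathcal F_j$ be the set of germs
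$$\mathfrak m\,\Phi(\mathfrak y_1,\dots,\mathfrak y_\nu),\qquad \mathfrak m,\mathfrak y_i\in\mathfrak M_j,\quad \mathfrak y_i\to0,\tag{6}$$
where $\Phi$ is a convergent real power series. We call $\mathfrak b_1,\dots,\mathfrak b_m$ a *scale* if $\mathfrak b_1$ is $x$ or an iterated logarithm of $x$, and $\log\mathfrak b_j\in\mathcal F_{j-1}$ for $j\ge2$.

The *level* of a nonzero $f\in\mathcal F_m$ is the least $j$ with $\log|f|=O(\log\mathfrak b_j)$. A germ is *$j$-flat* if it is $O(\mathfrak b_j^{-N})$ for every $N$. The next proposition is proved in the appendix.

**Proposition 3.**

*a) For any scale, every nonzero element of $\mathcal F_j$ has the form (6) with $\Phi(0)\neq0$. The set $\mathcal F_j$ is a field. It is closed under $d/d\mathfrak b_1$ and under substitution of elements tending to zero into convergent power series.*

*b) If $f\in\mathcal F_m$ has level at most $j$, there is $f_0\in\mathcal F_j$ such that $f-f_0$ is $j$-flat.*

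*c) Every finite set of exp-log germs lies in $\mathcal F_m$ for some scale.*

By a), elements of $\mathcal F_j$ have an eventual sign and a limit in $[-\infty,\infty]$, and bounded elements have the form $\Phi(\mathfrak y)$.

## 3. Technical results

In this section we prove that $D_{u,w}$ is admissible near a singular point with a single scale. Lemmas 2 and 3 treat bounded intervals with uniform constants. Lemma 4, the key step, joins infinitely many intervals.

A family of kernels is *uniform* if there is an integer $M$ such that each member is a sum of $M$ Lorentz kernels with the following two properties. All row and column vectors have norm at most $M$. For every $N\ge1$, the row vectors of each summand lie within $M2^{-N}$ of a subspace of dimension at most $MN$.

For a power series $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 2.** *The kernels $(x-y)^2g(x,y)$ on $[-\frac12,\frac12]^2$, where $g$ is a real power series with $\|g-1\|_1\le1/16$, form a uniform family.*

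*Proof.* Let $g_s$ and $g_a$ be the symmetric and antisymmetric parts of $g-1$. Put
$$H_\pm=(x-y)^2g_s\pm(1-xy)(x-y)g_a,\qquad p_\pm=\tfrac12(1\pm x)(1\mp y),\qquad \psi(x)=\frac1{1-x^2}.$$
The series $H_\pm$ are symmetric, vanish on the diagonal and satisfy $\|H_\pm\|_1\le1/2$. We have
$$p_++p_-=1-xy,\qquad p_+-p_-=x-y,\qquad \psi(x)\psi(y)\big[(1-xy)^2-(x-y)^2\big]=1.$$
These identities give
$$(x-y)^2g=\Big(1-\frac{\psi(x)\psi(y)}2\Big)(x-y)^2+\sum_\pm\frac{p_\pm}2\big[\psi(x)\psi(y)-P_\pm(x,y)\big],\tag{7}$$
where
$$P_\pm(x,y)=xy\,\psi(x)\psi(y)+\frac{1-2H_\pm(x,y)}{1-xy}.$$

Since $1\le\psi\le4/3$, the coefficient of $(x-y)^2$ in (7) is a sum of two products:
$$\big(1-\tfrac34\psi(x)\big)+\psi(x)\big(\tfrac34-\tfrac12\psi(y)\big).$$
So the first term of (7) is a sum of two Lorentz kernels of dimension three.

Let $k(x)=(1,x,x^2,\dots)\in\ell^2$, and let $S$ be the backward shift, so that $Sk(x)=xk(x)$. Write $H_\pm=\sum h_{ij}x^iy^j$ and set $T_\pm=\sum h_{ij}(S^*)^iS^j$. This operator is self-adjoint, has norm at most $1/2$, and satisfies $\langle k(x),T_\pm k(y)\rangle=H_\pm(x,y)/(1-xy)$. Hence $P_\pm$ is the Gram kernel of the vectors
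$$\big(x\psi(x),\ (I-2T_\pm)^{1/2}k(x)\big).$$
Moreover $P_\pm(x,x)=x^2\psi(x)^2+\psi(x)=\psi(x)^2$. By Lemma 1 the brackets in (7) are Lorentz kernels.

All the vectors used are bounded by an absolute constant. Truncating $k(x)$ after $N$ entries changes it by $O(2^{-N})$. This proves uniformity. □

For the rest of this section, $u(s)=e^{-s}$, the function $w$ is positive and tends to zero as $s\to\infty$, and $q=-w'>0$. We make the following assumption.

**(H)** There are $r>0$ and $p\ge0$ such that, for all large $s$, the function $h\mapsto q(s+h)/q(s)$ extends holomorphically to $|h|<r$. As $s\to\infty$, it converges uniformly on that disc to $e^{-ph}$.

In particular $q'/q\to-p$. Choose $s_0$ so large that, for $s\ge s_0$, the extensions are uniformly bounded and
$$e^{-(p+1)h}\le\frac{q(s+h)}{q(s)}\le e^{h/4}\qquad(h\ge0).\tag{8}$$
If $p>0$, we also require the upper bound $e^{-ph/2}$.

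In (3) take $v(s)=\int_s^\infty w(\tau)e^{-\tau}d\tau$, so that $v^*(s)=\int_s^\infty q(\tau)e^{-\tau}d\tau$. Put
$$\bar w(s)=\frac{v(s)}{u(s)}=\int_0^\infty w(s+h)e^{-h}dh.$$
The functions $\bar w$ and $v^*$ are positive and decreasing, and (8) gives
$$v^*\asymp uq,\qquad \bar w=w-v^*/u=w+O(q),\qquad q=O(w).\tag{9}$$
Write $D=D_{u,w}$ and
$$\widetilde D(s,t)=\frac{D(s,t)}{u(s)}=\bar w(s)-w(t)+e^sv^*(t).\tag{10}$$

**Lemma 3.** *For each $\ell>0$, the kernels $\widetilde D(\sigma+x,\sigma+y)/q(\sigma)$ on $[0,\ell]^2$, with $\sigma\ge s_0$, form a uniform family.*

*Proof.* By (3),
$$\frac{D(\sigma+x,\sigma+y)}{u(\sigma)q(\sigma)}=\int_y^x\!\!\int_y^\tau\frac{q(\sigma+\tau')}{q(\sigma)}\,d\tau'\,e^{-\tau}d\tau=\tfrac12(x-y)^2g_\sigma(x,y).$$
The functions $g_\sigma$ are holomorphic and uniformly bounded for $|x|,|y|<r$, and $g_\sigma(0,0)=1$. Cauchy's estimates give $r_0>0$, independent of $\sigma$, with $\|g_\sigma(r_0\,\cdot,r_0\,\cdot)-1\|_1\le1/16$. Lemma 2 now proves the claim for $\ell\le r_0/2$, since multiplying the rows by $e^x$ preserves uniformity.

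For larger $\ell$, partition $[0,\ell]$ into finitely many intervals of length at most $r_0/2$. By (8), the normalizing factors of these intervals are comparable, so the diagonal squares are covered. On the product of two distinct intervals, apply (5) with a fixed $\tau$ separating them. This writes the normalized kernel as a sum of three products with uniformly bounded factors. □

**Lemma 4.** *For each $\ell>0$ there are $L>\ell$ and $\bar s\ge s_0$ with the following property. If $s_1\ge\bar s$ and $s_{k+1}-s_k\ge L$ for all $k\ge1$, then $D$ is admissible on $T\times T$, where $T$ is the union of the intervals $I_k=[s_k,s_k+\ell]$.*

*Proof.* Throughout the proof, $s\in I_k$, $t\in I_l$ and $q_k=q(s_k)$. In Steps 1–3 the implied constants depend on $w$ and $\ell$, but not on $L$, $\bar s$ or the sequence $(s_k)$.

*Step 1: reduction to a matrix.* By Lemma 3, on each $I_k\times I_k$ we have
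$$\widetilde D(s,t)=q_k\sum_{i=1}^M\langle a_i(s),b_i(t)\rangle,$$
with vectors of norm at most $M$ in cones $\mathcal L(E_{ik})$. Regard them as elements of $\mathcal L(\bigoplus_kE_{ik})$, and define on all of $T\times T$
$$F(s,t)=q_l\sum_{i=1}^M\langle a_i(s),b_i(t)\rangle.$$
This is a sum of $M$ Lorentz kernels. It equals $\widetilde D$ if $k=l$, and it equals $q_l\sum_ia_{i0}(s)b_{i0}(t)$ if $k\ne l$. Put
$$\alpha_k=\bar w(s_k+\ell),\quad \beta_l=w(s_l)+M^3q_l,\quad A_{kl}=e^{s_k}v^*(s_l+\ell),\quad G_{kl}=\alpha_k-\beta_l+A_{kl}.$$
For $k\ne l$, formula (10) gives $\widetilde D-F-G_{kl}=R(s,t)$, where
$$\begin{aligned}R(s,t)={}&(\bar w(s)-\alpha_k)+(w(s_l)-w(t))+(e^s-e^{s_k})v^*(t)+e^{s_k}\big(v^*(t)-v^*(s_l+\ell)\big)\\&+q_l\sum_{i=1}^M\big[(M-a_{i0}(s))M+a_{i0}(s)(M-b_{i0}(t))\big].\end{aligned}$$
This is a finite sum of products. Let $\chi_{kl}$ be $0$ for $k=l$ and $1$ otherwise. It is a Lorentz kernel by Lemma 1, applied to the identity matrix. We have
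$$\widetilde D=F+\chi R+\chi G,\tag{11}$$
with entrywise multiplication. It remains to decompose $\chi G$.

*Step 2: splitting $\chi G$.* Put $\mu_k=\alpha_k+\beta_k$. For $k<l$ let $h=s_l-s_k\ge(l-k)L$. By (8) and (9), both $\alpha_k$ and $\beta_k$ equal $w(s_k)+O(q_k)$, and
$$A_{kl}\asymp e^{-h}q_l,\qquad A_{lk}\asymp e^hq_k,\qquad q_l\le e^{h/4}q_k,\qquad \mu_k-\mu_l=O(e^{h/4}q_k).$$
For large $L$ we may therefore define $\eta_{kl}=(\mu_k-\mu_l)/(A_{lk}-A_{kl})$, and
$$\eta_{kl}=O(e^{-3h/4}),\qquad A_{kl}\eta_{kl}=O\big(e^{-h}\sqrt{q_kq_l}\big).\tag{12}$$
Let $\rho$ and $\rho'$ be the symmetric matrices with zero diagonal and
$$\rho_{kl}=\alpha_k-\beta_l+A_{kl}\eta_{kl},\qquad \rho'_{kl}=1-\eta_{kl}\qquad(k<l).$$
Then
$$\chi_{kl}G_{kl}=\rho_{kl}+A_{kl}\rho'_{kl}\qquad\text{for all }k,l.\tag{13}$$
For $k\le l$ this is immediate, and for $k>l$ it is the equation defining $\eta$.

By (12), the matrix with entries $1-\rho'_{kl}$ has unit diagonal and is diagonally dominant for large $L$. So $\rho'$ is a Lorentz kernel by Lemma 1. Since $A_{kl}$ is a product, the last term of (13) is a Lorentz kernel.

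*Step 3: $\rho$ is a Lorentz kernel.* We have $\rho_{kl}=\frac12(Q_{kk}+Q_{ll}-2Q_{kl})$, where $Q$ is symmetric and
$$Q_{kk}=2\alpha_k,\qquad Q_{kl}=\mu_l-A_{kl}\eta_{kl}\quad(k<l).$$
By Lemma 1 it suffices to show that $Q$ is positive semidefinite.

Suppose first that $p>0$. Then $w\asymp\bar w\asymp q$, so $\alpha_k\asymp\mu_k\asymp q_k$. Also $q_l\le e^{-ph/4}\sqrt{q_kq_l}$ for $k<l$. Together with (12), this shows that the matrix $Q_{kl}/\sqrt{q_kq_l}$ is diagonally dominant for large $L$.

Suppose next that $p=0$. Write $Q_{kl}=\mu_{\max(k,l)}+Z_{kl}$. Then $Z_{kl}=O(e^{-|k-l|L}\sqrt{q_kq_l})$ for all $k,l$. Let $(c_k)$ be finitely supported and put $C_j=\sum_{k\le j}c_k$. There is a constant $\Lambda$, valid for all large $L$, such that
$$\Big|\sum_{k,l}Z_{kl}c_kc_l\Big|\le\Lambda\sum_kq_kc_k^2\le2\Lambda\sum_j(q_j+q_{j+1})C_j^2.$$
Since $\mu_j\to0$, we also have
$$\sum_{k,l}\mu_{\max(k,l)}c_kc_l=\sum_j(\mu_j-\mu_{j+1})C_j^2.$$
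Given $L$, use $q'/q\to0$ to choose $\bar s$ so that $q$ varies by a factor of at most $2$ on each interval of length $L$ in $[\bar s,\infty)$. Then
$$\mu_j-\mu_{j+1}=2\int_{s_j}^{s_{j+1}}q+O(q_j+q_{j+1})\ge\Big(\frac L2-O(1)\Big)(q_j+q_{j+1}).$$
For large $L$ the right side is at least $2\Lambda(q_j+q_{j+1})$. So $Q$ is positive semidefinite.

By (11) and (13), $D=u(s)\widetilde D$ is a finite sum of Lorentz kernels on $T\times T$.

*Step 4: finite-dimensional approximation.* For $s>\log\varepsilon^{-1}$, formula (10) gives $D(s,t)=v^*(t)+O(\varepsilon)$. One product handles all these rows. The remaining rows meet $O(\log\varepsilon^{-1})$ intervals $I_k$.

In each summand coming from $\chi R$ or $\chi G$, the row vectors belonging to one interval lie on one ray. In each summand coming from $F$, the column vectors are bounded, and the row vectors belonging to one interval lie within $\varepsilon$ of a subspace of dimension $O(\log\varepsilon^{-1})$.

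Thus for each summand there is a subspace $E'\subset E$ of dimension $O(\log^2\varepsilon^{-1})$ such that projecting the row and column vectors onto $\mathbb R\times E'$ changes the summand by $O(\varepsilon)$ on the remaining rows. This projection maps $\mathcal L(E)$ into $\mathcal L(E')$. Rescaling $\varepsilon$ completes the proof. □

**Theorem 1.** *Under assumption (H), the kernel $D_{u,w}$ is admissible on $[\sigma,\infty)^2$ for all large $\sigma$.*

*Proof.* Let $L_1$ be an integer that serves as $L$ in Lemma 4 for $\ell=1$. Let $P\ge2L_1$ be an integer that serves as $L$ for $\ell=L_1+1$. Choose $\sigma$ so that $\sigma-P$ exceeds both thresholds $\bar s$. Partition $[\sigma,\infty)$ into the sets
$$T_c=\bigcup_{k\ge0}[\sigma+c+kP,\ \sigma+c+kP+1),\qquad c=0,\dots,P-1.$$
If the distance between $c$ and $c'$ modulo $P$ is at least $L_1$, then $T_c\cup T_{c'}$ is covered by unit intervals whose left endpoints are at least $L_1$ apart. Otherwise it is covered by intervals of length $L_1+1$ whose left endpoints are $P$ apart. In either case Lemma 4 shows that $D$ is admissible on $T_c\times T_{c'}$. Extend these $P^2$ kernels by zero and add them. □

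## 4. The representation theorem and polynomial convergence

We now reduce an arbitrary exp-log singularity to finitely many instances of Theorem 1. We then apply the result to conic programs.

### 4.1. The representation theorem

Fix a scale $\mathfrak b_1,\dots,\mathfrak b_m$. Call a germ *small* if it is positive and tends to zero.

**Lemma 5.** *Let $u_0,w_0\in\mathcal F_j$ be small, and let $u_0$ have level $j$. Use $s=-\log u_0$ as the parameter, and put $q=-dw_0/ds$. Then $q\in\mathcal F_j$. Moreover, there are a tuple $\mathfrak y$ of small monomials in $\mathfrak M_j$ and a convergent series $\Theta(h,y)$ with $\Theta(0,y)=1$ such that*
$$q(s+h)=q(s)\,\Theta(h,\mathfrak y(s))\tag{14}$$
*for large $s$ and all $h$ in a fixed neighborhood of $0$. Assumption (H) holds for $w_0$.*

*Proof.* The derivative $ds/d\mathfrak b_1$ is a nonzero element of $\mathcal F_j$, so $\partial=d/ds$ preserves $\mathcal F_j$. In particular $q\in\mathcal F_j$, and $q>0$ because $w_0$ is small.

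For nonzero $f\in\mathcal F_j$, the germ $\partial\log|f|\in\mathcal F_j$ has a limit. By l'Hôpital's rule, this limit equals $\lim\log|f|/s$. It is finite because $s\asymp\log\mathfrak b_j$.

We can therefore choose one tuple $\mathfrak y$ such that $\partial\log\mathfrak b_1,\dots,\partial\log\mathfrak b_j$ and $\partial\log q$ are all convergent series in $\mathfrak y$. Write $\partial\log q=\Psi(\mathfrak y)$. Each $\log\mathfrak y_i$ is a linear combination of $\log\mathfrak b_1,\dots,\log\mathfrak b_j$. Hence
$$\partial\mathfrak y=V(\mathfrak y)$$
for a vector field $V$ that is analytic near $0$ and vanishes at $0$. Its flow $\varphi_h(y)$ is analytic near $(h,y)=(0,0)$, and (14) holds with
$$\Theta(h,y)=\exp\int_0^h\Psi(\varphi_\tau(y))\,d\tau.$$
As $s\to\infty$, $\Theta(h,\mathfrak y(s))$ converges uniformly on a complex disc to $e^{-ph}$, where $p=-\Psi(0)$. Since $q$ is integrable at infinity, $p\ge0$. □

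**Lemma 6.** *If $u,w\in\mathcal F_m$ are small, then $D_{u,w}$ is admissible on $[\sigma,\infty)^2$ for all large $\sigma$.*

*Proof.* Let $j$ be the larger of the levels of $u$ and $w$. We use downward induction on $j$. By (4) we may assume that $u$ has level $j$.

Proposition 3(b) gives small germs $u_0,w_0\in\mathcal F_j$ such that $u-u_0$ and $w-w_0$ are $j$-flat. Use $s=-\log u_0$ as the parameter. By Lemma 5 and Theorem 1, $D_{u_0,w_0}$ is admissible near infinity. If $j=m$, then $u=u_0$ and $w=w_0$, which proves the base case.

Let $j<m$. We first find $j$-flat germs $h_1,h_2\in\mathcal F_m$ such that
$$u(s)=u_0(s+h_1(s)),\qquad w(s)=w_0(s+h_2(s)).\tag{15}$$
Take $h_1=-\log(u/u_0)$. Integrating (14) gives
$$w_0(s+h)=w_0(s)-q(s)\,\Xi(h,\mathfrak y(s)),\tag{16}$$
where $\Xi(h,y)=h+O(h^2)$ is a convergent series. By the analytic implicit function theorem, the equation $\Xi(h,y)=\zeta$ has a convergent solution $h=\Omega(\zeta,y)$ with $\Omega(0,y)=0$. The germ $(w_0-w)/q$ is $j$-flat, so we may take $h_2=\Omega((w_0-w)/q,\mathfrak y)$. Both $h_1$ and $h_2$ belong to $\mathcal F_m$ by Proposition 3(a).

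The germ $h_1-h_2$ has an eventual sign. If $h_1\ge h_2$, put $\widetilde w(s)=w_0(s+h_1(s))$ and $e=w-\widetilde w$. Then
$$D_{u,w}=D_{u,\widetilde w}+D_{u,e}.$$
If $h_1<h_2$, put $\widetilde u(s)=u_0(s+h_2(s))=u_0e^{-h_2}$ and $e=u-\widetilde u$. Then
$$D_{u,w}=D_{\widetilde u,w}+D_{e,w}.$$

In both cases, (15) shows that the first term is $D_{u_0,w_0}$ after a change of parameter. It is therefore admissible near infinity. In both cases $e\ge0$, because $u_0$ and $w_0$ decrease. Also $e$ is a $j$-flat element of $\mathcal F_m$, by (16) in the first case and by the formula for $\widetilde u$ in the second. Thus either $e=0$, or $e$ is small and has level greater than $j$. The induction hypothesis applies to the second term. □

**Theorem 2.** *Let $K\subset\mathbb R^3$ be a closed convex exp-log cone. There is an integer $n$ such that:*

*a) $K$ has an $n$-cone representation in Hilbert space;*

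*b) for every $\varepsilon\in(0,1/2)$, some $\varepsilon$-approximation of $K$ has an $n$-cone representation of size $O(\log^2\varepsilon^{-1})$.*

*The integer $n$ and the implied constant depend only on $K$.*

*Proof.* If $K$ is not proper, it is polyhedral and the result is clear. Otherwise $K$ is the cone over a planar exp-log convex body $C$.

Consider a point of $\partial C$ and one of the two boundary arcs leaving it. In suitable affine coordinates, a short initial part of the arc is the graph $\Gamma$ of a convex exp-log function $v(u)$ on $[0,\delta]$, with $v(0)=v'(0+)=0$. We claim that the cone over $\operatorname{conv}\Gamma$ is strongly representable when $\delta$ is small.

If $v$ vanishes near $0$, that cone is polyhedral. Otherwise put $u=1/x$ and $w=v'(1/x)$. These are small exp-log germs. By Proposition 3(c) and Lemma 6, we may choose $\delta$ so that $v$ is $C^1$ and strictly convex and $D_{u,w}$ is admissible on $[1/\delta,\infty)^2$.

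The set $\operatorname{conv}\Gamma$ is defined by its tangent inequalities at $0<u\le\delta$ and the inequality of the chord joining the endpoints of $\Gamma$. The homogenized inequalities define the cone over it. Their values at the points of $\Gamma$ form the kernel $D_{u,w}$, bordered by one row for $u=0$ and one column for the chord. The border is a sum of two products. Each inequality has coefficient $\pm1$ on the vertical coordinate, so Proposition 2 applies and proves the claim.

By compactness, finitely many such arcs cover $\partial C$. Hence $K$ is a finite sum of strongly representable subcones $K_i$. Adding their representations proves a). Since $K$ is pointed, every decomposition $\xi=\sum\xi_i$ with $\xi_i\in K_i$ satisfies $\sum\|\xi_i\|=O(\|\xi\|)$. The sum of $\varepsilon$-approximations of the $K_i$ is therefore an $O(\varepsilon)$-approximation of $K$. This proves b). □

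Every closed convex exp-log subset of the plane is a section of such a cone. In particular, the epigraph of every closed convex exp-log function of one variable has a representation with finitely many cones, whether or not its domain is bounded.

### 4.2. Consequence for primal-dual algorithms

Consider the problem
$$\min\{c^T\xi:\ A\xi=b,\ \xi=(\xi_1,\dots,\xi_N)\in K_1\times\dots\times K_N\},\tag{17}$$
where each $K_i$ belongs to a fixed finite list of proper exp-log cones in $\mathbb R^3$. Assume that (17) has an optimal solution $\xi^*$ and a feasible solution $\bar\xi$ whose blocks all have norm at most $R$. Assume also that each $K_i$ contains the ball of radius $\varrho>0$ about $\bar\xi_i$.

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$ there is an SOCP (1) with $O(N)$ cones and $O(N\log^2(R/(\varrho\varepsilon)))$ variables such that:*

*a) its feasible solutions project to feasible solutions of (17) with the same objective value;*

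*b) its optimal value is at most $c^T\xi^*+\varepsilon(c^T\bar\xi-c^T\xi^*)$;*

*c) started in $\mathcal N_2(1/50)$, the algorithms of [18] with any MZ directions reduce its duality gap by a factor $\varepsilon$ in $O(\sqrt N\log\varepsilon^{-1})$ iterations.*

*The implied constants depend only on the list of cones.*

*Proof.* Note that $\varrho\le R$. Replace each $K_i$ by an $\varepsilon\varrho/(3R)$-approximation $K_i'$ from Theorem 2. This gives a).

Let $\zeta=(1-\varepsilon)\xi^*+\varepsilon\bar\xi$. The cone $K_i$ contains the ball of radius $\varepsilon\varrho$ about $\zeta_i$. If $\zeta_i\notin K_i'$, separation gives a point of this ball at distance at least $\varepsilon\varrho$ from $K_i'$. That point has norm at most $2R$, which contradicts the choice of $K_i'$. So $\zeta$ remains feasible, and b) follows.

Add one second-order cone that bounds the norm of all variables, with a bound large enough to retain a lift of $\zeta$. Replace each cone by its smallest face containing the corresponding components of all feasible points, and delete dependent equations. The resulting problem has the form (1), an interior feasible point and a bounded feasible set. Its dual therefore has an interior feasible point. The result quoted in Sect. 2.1 gives c). □

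*Remark.* Iteration bounds of the same order are known for methods based on nonsymmetric barriers. Corollary 1 shows that the symmetric algorithms attain this order without modification. As in [18], the bound starts from a centered point. We do not estimate $n$ in terms of a formula defining $K$.

## 5. Higher dimensions and matrix cones

We show that Theorem 2 does not extend to dimension five or to the matrix analogue of the exponential cone, even when all symmetric cones are allowed.

A convex body has *bounded symmetric rank* if, for some $r$, it is a Hausdorff limit of sets of the form (2) in which $\mathcal K$ is a finite-dimensional symmetric cone of rank at most $r$. This property is preserved by surjective linear maps. A cone is said to have it if its intersection with the unit ball does.

An $n$-cone representation of a convex body implies bounded symmetric rank. Indeed, one can lift a finite $\varepsilon$-net and restrict the representation to the affine hull of the lifted points. The same holds for a cone after adding the ball constraint.

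**Theorem 3.** *Let $C\subset\mathbb R^d$ be a convex body of bounded symmetric rank. Let $\gamma$ be an analytic curve on a compact interval such that every chord $[\gamma(t),\gamma(t')]$ lies in $\partial C$. Then some nonzero polynomial vanishes on all these chords.*

*Proof.* Choose distinct parameters $t_1,t_2,\dots$ and put $\xi_i=\gamma(t_i)$. For $i<j$, choose a nonconstant affine function $\ell_{ij}$ that is nonnegative on $C$ and vanishes at $\xi_i$ and $\xi_j$. We first construct an exact factorization of the numbers $\ell_{ij}(\xi_m)$.

Let $C_k\to C$ be represented over symmetric cones $\mathcal K_k$ of rank at most $r$. Choose $\xi_1^k,\dots,\xi_k^k\in C_k$ with $\max_{m\le k}\|\xi_m^k-\xi_m\|\to0$, and choose lifts $a_m^k\in\mathcal K_k$. Replace $\mathcal K_k$ by the smallest face containing these lifts, and shrink $C_k$ accordingly. This face is a symmetric cone of rank at most $r$, and we give its span the trace inner product.

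The average of the lifts is now an interior feasible point. Conic duality therefore gives $b_{ij}^k\in\mathcal K_k$ with
$$\ell_{ij}(\xi_m^k)-\inf_{C_k}\ell_{ij}=\langle a_m^k,b_{ij}^k\rangle\qquad(m\le k).$$
For fixed $i,j$, the infimum tends to zero.

Let $\bar a$ maximize the Jordan determinant on $\operatorname{conv}\{a_1^k,\dots,a_k^k\}$. Optimality gives $\langle\bar a^{-1},a_m^k\rangle\le r$. Apply the quadratic representation of $\bar a^{-1/2}$ to each $a_m^k$, and that of $\bar a^{1/2}$ to each $b_{ij}^k$. The inner products are unchanged. The new $a_m^k$ have trace at most $r$. The trace of the new $b_{ij}^k$ is the former value of $\langle\bar a,b_{ij}^k\rangle$, which is bounded in $k$. Traces bound norms on the cone, so each of these sequences is bounded.

By the classification of symmetric cones [9], we may pass to a subsequence on which $\mathcal K_k$ is the product of a fixed finite-dimensional symmetric cone $\mathcal M$ and a fixed number of second-order cones. A diagonal argument makes the components in $\mathcal M$ converge. It also makes the axial components in each second-order factor converge, together with all inner products of the remaining components. The limiting Gram matrices are positive semidefinite. We obtain
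$$\ell_{ij}(\xi_m)=\langle a_m,b_{ij}\rangle,\qquad a_m,b_{ij}\in\mathcal M\times\mathcal L(E_1)\times\dots\times\mathcal L(E_n),\tag{18}$$
for some Hilbert spaces $E_1,\dots,E_n$.

Next choose an infinite index set $J$ such that, in each second-order factor, one of two cases holds for the components of the $a_m$ with $m\in J$. Either they all lie on one ray, or they are nonzero and pairwise nonproportional. In the first case the factor can be replaced by a half-line. In the second case the component of $a_i+a_j$ is interior. It is orthogonal to the component of $b_{ij}$, which must then vanish for all $i<j$ in $J$. So that factor can be deleted.

On $J$, therefore, (18) is a factorization over a finite-dimensional semialgebraic self-dual cone $\mathcal M'$. The set
$$C'=\{\xi:\ \exists z\in\mathcal M',\ \ell_{ij}(\xi)=\langle z,b_{ij}\rangle\text{ for all }i<j\text{ in }J\}$$
is convex and semialgebraic. It contains $\xi_m$ for every $m\in J$, and $\ell_{ij}\ge0$ on it for $i<j$ in $J$. Hence the chords $[\xi_i,\xi_j]$ with $i,j\in J$ lie in $\partial C'$.

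The boundary of a semialgebraic set lies in the zero set of a nonzero polynomial $P$. For each $\lambda\in[0,1]$, the analytic function $P((1-\lambda)\gamma(t)+\lambda\gamma(t'))$ vanishes whenever $t$ and $t'$ belong to the infinite set $\{t_i:i\in J\}$. Applying the identity theorem in each variable shows that it vanishes identically. □

Let $f(t)=\log t$, or $f(t)=t^\theta$ with $0<\theta<1$. For real symmetric $2\times2$ matrices define
$$K_f=\operatorname{cl}\big\{(X,Y,Z):\ X,Y\succ0,\ Z\preceq Y^{1/2}f(Y^{-1/2}XY^{-1/2})Y^{1/2}\big\}.$$
This cone is convex [8]. For $f=\log$ it is the operator relative entropy cone, up to the order and signs of the variables. For $f=t^\theta$ it is the hypograph of the weighted matrix geometric mean.

**Corollary 2.** *None of the following has bounded symmetric rank:*

*a) the convex body $\operatorname{conv}\{(t,t^2,t^3,e^t):0\le t\le1\}$;*

*b) the cone $K_f$ for $f=\log$;*

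*c) the cone $K_f$ for $f=t^\theta$ with $\theta$ irrational.*

*In particular, the exp-log cone in $\mathbb R^5$ over the body in a) has no representation with finitely many second-order cones.*

*Proof.* a) Let $\pi$ be the cubic Hermite interpolant of the exponential with double nodes at $t$ and $t'$. The remainder formula gives $e^\tau-\pi(\tau)\ge0$, with equality at the nodes. So every chord lies in the boundary.

The functions $t$ and $e^t$ are algebraically independent. A polynomial vanishing on all chords would therefore vanish at every point
$$(1-\lambda)(t,t^2,t^3,y)+\lambda(t',t'^2,t'^3,y')$$
with $y,y'$ arbitrary. These points contain an open set, so the polynomial is zero. Theorem 3 gives the claim.

b), c) Let $C\subset\mathbb R^7$ be the image of the intersection of $K_f$ with the unit ball under $(X,Y,Z)\mapsto(X,Y,\operatorname{tr}Z)$. For $1\le t\le2$ and a small fixed $\delta>0$, put
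$$g(t)=(e^t,e^{t^2})^T,\qquad \gamma(t)=\delta\,\big(t\,gg^T,\ gg^T,\ f(t)\,g^Tg\big).$$
For $t\ne t'$ and $0<\lambda<1$, the matrix $G$ with columns $\sqrt{1-\lambda}\,g(t)$ and $\sqrt\lambda\,g(t')$ is invertible. Let $X=G\operatorname{diag}(t,t')G^T$ and $Y=GG^T$. Since $Y^{-1/2}G$ is orthogonal,
$$Y^{1/2}f(Y^{-1/2}XY^{-1/2})Y^{1/2}=G\operatorname{diag}(f(t),f(t'))G^T.$$
Thus $(1-\lambda)\gamma(t)+\lambda\gamma(t')$ belongs to $C$, and any increase of its last coordinate leaves $C$. By continuity, all chords of $\gamma$ lie in $\partial C$.

The functions $t$, $f(t)$, $e^t$ and $e^{t^2}$ are algebraically independent, because distinct monomials in them have distinct orders of growth. A polynomial vanishing on the chords would therefore vanish at $(G\Delta G^T,GG^T,y)$ for every invertible $G$, diagonal $\Delta$ and real $y$. These points include all $(X,Y,y)$ with $Y\succ0$, so the polynomial is zero. By Theorem 3, $C$ does not have bounded symmetric rank, and hence neither does $K_f$. □

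For rational $\theta$, the cone $K_f$ has a semidefinite representation [11]. The weighted geometric mean cone of order two therefore has bounded symmetric rank exactly when its weight is rational. Its scalar counterpart needs only two second-order cones for every weight.

We leave open whether Theorem 2 holds for cones in $\mathbb R^4$, and whether the cone of the quantum relative entropy $\operatorname{tr}X(\log X-\log Y)$ has bounded symmetric rank.

## Appendix

*Proof of Proposition 3.* Every monomial other than $1$ tends to $0$ or to $\infty$, so the monomials are totally ordered by growth. We use Dickson's lemma: every subset of $\mathbb N^\nu$ has finitely many minimal elements in the componentwise order.

a) Write $\Phi(\mathfrak y)=\sum_\alpha c_\alpha\mathfrak y^\alpha$, which converges absolutely for large $x$. Group the terms according to the monomial $\mathfrak y^\alpha$, and delete every group whose coefficients sum to zero. If the germ is nonzero, some groups remain. By Dickson's lemma one of them has the largest monomial $\mathfrak n$; let $c\ne0$ be its total coefficient.

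The exponents in the other remaining groups have finitely many minimal elements $\alpha_i$. Hence
$$\Phi(\mathfrak y)=\mathfrak n\Big(c+\sum_i\frac{\mathfrak y^{\alpha_i}}{\mathfrak n}\,\Phi_i(\mathfrak y)\Big),$$
where the series $\Phi_i$ converge and the monomials $\mathfrak y^{\alpha_i}/\mathfrak n$ tend to zero. This is the required form.

Closure under sums follows by factoring out the larger monomial. Closure under products, inverses and substitution follows from the corresponding operations on convergent series. For differentiation with respect to $\mathfrak b_1$, use induction on $j$ and the identities $\mathfrak b_1'/\mathfrak b_1=1/\mathfrak b_1$ and $\mathfrak b_j'/\mathfrak b_j=(\log\mathfrak b_j)'\in\mathcal F_{j-1}$.

b) Write $f=\mathfrak m\Phi(\mathfrak y)$ with $\Phi(0)\ne0$. The assumption on the level gives $\mathfrak m\in\mathfrak M_j$. Every $\mathfrak y_i\notin\mathfrak M_j$ is $j$-flat. Replacing these arguments by zero gives $f_0$.

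c)	Start from the scale consisting of $x$ alone. By the result of [7] quoted in Sect. 2.4, it suffices to accommodate each operation by enlarging the scale. Field operations are covered by a). So are restricted analytic functions, since their arguments either eventually leave the cube or stay in it and converge.

If $f=\mathfrak b_1^{r_1}\cdots\mathfrak b_m^{r_m}\Phi(\mathfrak y)$ with $\Phi(0)>0$, then $\log f=\sum_jr_j\log\mathfrak b_j+\log\Phi(\mathfrak y)$. This belongs to the field of the scale obtained by inserting $\log\mathfrak b_1$ in front.

Finally, consider $e^f$ with $f\in\mathcal F_m$. As long as $f/\log\mathfrak b_j$ has a finite nonzero limit $r$ for some $j\ge2$, replace $f$ by $f-r\log\mathfrak b_j$. This changes $e^f$ by a monomial. The index $j$ decreases at each step, so the process stops. If $f$ is then bounded, $e^f\in\mathcal F_m$ by a).

Otherwise $|f|$ exceeds a positive power of $\mathfrak b_1$. Hence there is a $j$ with $\log\mathfrak b_j=o(|f|)$ and either $j=m$ or $f=o(\log\mathfrak b_{j+1})$. In both cases $f$ has level at most $j$, using $\log\mathfrak b_{j+1}\in\mathcal F_j$ in the second. By b), $f=f_0+f_1$ with $f_0\in\mathcal F_j$ and $f_1\to0$. Inserting $e^{|f_0|}$ after $\mathfrak b_j$ gives a scale whose field contains $e^f=e^{f_0}e^{f_1}$. □
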